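# Counting Instantiations in SMT Solving with Non-Ground Clause Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus ICLF of Briefs and Weidenbach finds conflicts among ground instances, learns non-ground clauses from them, and may instantiate these clauses in turn. We ask how many instantiations this saves compared with the Herbrand complexity $H(N)$, the number needed when only input clauses are instantiated. Resolution and proofs with universally quantified lemmas save at most one exponential. We show that in the free theory ICLF can save a tower of exponentials, and no more. Every refutation of a clause set $N$ of size $n$ has at least $\log^*H(N)-\log^*n-5$ instantiations. Conversely, every unsatisfiable Horn set $N$ has a linear-size flattening, with fixed auxiliary clauses and no smaller Herbrand complexity, that is refuted with $O(|N|+\log^*H(N))$ instantiations, learning only non-redundant clauses. Deleting instances is essential: without it, the saving under a reasonable strategy is elementary. Modulo equality, with spare constants and non-ground theory explanations, $|N|+1$ instantiations always suffice, whereas no computable bound exists if theory lemmas must be ground. These savings concern the number of instances, not their size or the length of the run.

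## 1 Introduction

SMT solvers handle quantified clauses by passing ground instances to a CDCL(T) engine [5, 7, 12]. The number of instances is a basic cost of this approach, and instantiation techniques are designed to keep it low [15]. If only input clauses are instantiated, no technique can beat the *Herbrand complexity* $H(N)$, the size of a smallest unsatisfiable set of ground instances of the input $N$. The calculus ICLF of Briefs and Weidenbach [2] removes this barrier. As in SCL [3], its conflict analysis resolves the non-ground clauses behind a ground conflict, and the result can be instantiated later. We ask how many instantiations can be saved in this way.

Earlier work suggests that the answer is one exponential. Non-ground resolution can be exponentially shorter than ground reasoning [11], but a refutation with $\ell$ steps unfolds into at most $2^\ell$ instances. Hetzl, Leitsch, Reis, and Weller [9] count only instances in proofs with universally quantified lemmas, leaving propositional reasoning free. Their saving is also at most exponential, since $m$ instances of the input and $k_i$ instances of the $i$-th lemma expand to at most $m\prod_i k_i$ instances of the input. The classical non-elementary speed-ups [13, 16] use lemmas with alternating quantifiers, which ICLF cannot learn.

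The difference in ICLF is that one instance can stand for many uses of its clause. For example, take
$$\neg P(x)\lor\neg R(x,y)\lor Q(y),\qquad \neg Q(x)\lor P(x),\qquad \neg P(x)\lor S(x),$$
and instantiate all variables with $a$. Resolving the third clause alternately with the second and the first yields
$$\neg P(x_m)\lor\neg R(x_m,x_{m-1})\lor\dots\lor\neg R(x_1,x_0)\lor S(x_0)$$
for any $m\ge1$. The ground clause is always $\neg P(a)\lor\neg R(a,a)\lor S(a)$, so the three initial instances support every step. One instance of the result then does the work of $m$ instances of the first clause. The strategies of [2] forbid this particular derivation because its ground clauses are redundant. We show that its effect can be obtained even under the strictest of them.

In the free theory, a refutation with $k$ instantiations bounds $H(N)$ by a tower of height $k+5$ over the size of $N$, whatever the strategy [Theorem 7]. The height is optimal up to a constant factor. Every unsatisfiable Horn set has a linear-size flattening with a first-order aware refutation that uses $O(|N|+\log^*H(N))$ instantiations [Theorem 15]. Hence there are clause sets of size $O(n)$ for which $O(n)$ instantiations replace a number of instances that is a tower of height $n$ [Corollary 16].

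Two features of ICLF change this picture. If instances are never deleted, reasonable runs in the free theory save at most four exponentials [Theorem 8]. If the theory contains equality and may explain its propagations by non-ground lemmas, then $|N|+1$ instantiations suffice whenever finitely many do, given spare constants [Theorem 18]. Briefs and Weidenbach name such explanations as a central challenge for implementations. Measured in instantiations, their advantage over ground explanations exceeds every computable function [Corollary 19].

Section 2 recalls the calculus. Section 3 limits the savings, Section 4 shows that the tower is attained, and Section 5 treats theory explanations and related techniques.

## 2 Preliminaries

We use first-order logic with one sort. A *clause* is a finite set of literals, $\bot$ is the empty clause, and $\operatorname{comp}(L)$ is the complement of $L$. A *tautology* is a clause with complementary literals. The input $N$ is a finite set of non-empty clauses. It has $|N|$ clauses and $\|N\|$ occurrences of predicate, function, and variable symbols. The *depth* of a term or atom is the number of edges on a longest branch. Most general unifiers (mgus) are idempotent, so $\mu\theta=\theta$ if $\mu$ is an mgu and $\theta$ a unifier of the same problem.

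A *theory* $\mathcal T$ is a non-empty class of algebras. The *free theory* contains all algebras, and the *theory of equality* contains all those in which $=$ is the identity. We write $\models_p$ for propositional entailment, where distinct atoms, ground or not, count as distinct letters. It is preserved by substitution. For $N$ unsatisfiable in the free theory, $H(N)$ is the least size of a propositionally unsatisfiable set of ground instances, which may use symbols outside $N$.

Logarithms have base 2. We put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$, and $\log^*x$ is the least $i$ with $x\le\exp_i(1)$.

We now summarize ICLF [2]. A *closure* $C\cdot\sigma$ consists of a clause and a substitution that grounds it, and $C\sigma$ is its *ground clause*. Apart from a decision level, a state consists of a set $\Theta$ of ground atoms, a *trail* $\Gamma$ of ground literals, a clause set $N'$, a set $G$ of closures, and possibly a *conflict closure*. Initially $N'=N$ and everything else is empty. A ground literal is *false* if its complement is on the trail, and a ground clause is false if all its literals are. The following rules apply outside conflicts. Explain may also be used during a conflict.

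- **Instantiate** adds $C\cdot\sigma$ to $G$ and its atoms to $\Theta$, where $C\in N'$ and no member of $G$ has the ground clause $C\sigma$. A further side condition holds trivially on the empty trail.
- **InstanceDel** removes a closure that is not a reason on the trail. **ClauseDel** removes a clause that has no closure in $G$, if this does not change $\mathcal T$-satisfiability. **AtomDel** removes an unused atom from $\Theta$, and **$\mathcal T$-Atom** adds an atom.
- **Decide** appends an undefined literal over $\Theta$ to the trail. **Restart** truncates the trail.
- **Propagate** appends an undefined $L\in C\sigma$ with *reason* $C\cdot\sigma\in G$, if the other literals of $C\sigma$ are false.
- **$\mathcal T$-Propagate** appends an undefined $L$ over $\Theta$ with $\Gamma\models_{\mathcal T}L$. **Explain** gives it a reason $C\cdot\sigma$ with $\models_{\mathcal T}C$ whose other ground literals are false before $L$.
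- **Conflict** starts a conflict with a member of $G$ whose ground clause is false. **$\mathcal T$-Conflict** does the same with a closure of any $\mathcal T$-valid clause.
- **$\mathcal T$-Learn** adds a $\mathcal T$-valid clause to $N'$.

The clauses supplied by Explain, $\mathcal T$-Conflict, and $\mathcal T$-Learn are the *theory lemmas*. Conflicts are analyzed as follows.

- **Resolve** applies to the conflict closure $(D\lor L')\cdot\tau$ and the reason $C\cdot\sigma$ of $L=\operatorname{comp}(L'\tau)$, renamed apart. Let $L_1,\dots,L_r$ be the literals of $C$ that $\sigma$ maps to $L$, and let $C'$ be the rest. The result is $(C'\lor D)\mu\cdot\sigma\tau$, where $\mu$ is the mgu of $\operatorname{comp}(L'),L_1,\dots,L_r$. We call the atom of $L$ the *pivot*.
- **Factorize** applies to the conflict clause the mgu of two of its literals with the same ground value.
- Three backtrack rules *learn* the conflict closure $D\cdot\tau$ by adding $D$ to $N'$ and $D\cdot\tau$ to $G$. Two of them also propagate from it. Our constructions use only the third, **BacktrackFOL**, to return to the empty trail. This is allowed if $D\ne\bot$ and the trail contains a decision.

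A *refutation* is a run that reaches the conflict closure $\bot$. An *instantiation* is an application of Instantiate. By the invariants proved in [2], the trail is consistent, the ground conflict clause is false, and the other literals in the ground reason of $L$ are false before $L$. In particular, the ground clauses of reasons and conflict closures are not tautologies.

**Definition 1 (Strategies [2]).** A run is *reasonable* if:

1. Conflict has priority over Decide, Propagate, $\mathcal T$-Propagate, and $\mathcal T$-Conflict.
2. No decision makes a ground clause of $G$ false.
3. After Conflict, the complement of the last trail literal leaves the ground conflict clause before backtracking.

It is *first-order aware* if, in addition, no instance of a clause in $N'$ is ever false under a proper trail prefix or under a trail that ends in a decision, and instantiating a false instance has priority over $\mathcal T$-Conflict.

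By the non-redundancy theorems of [2], a ground clause learned in a reasonable run is non-redundant with respect to $G$. In particular, it differs from all ground clauses of $G$. In a first-order aware run, each learned clause is also non-redundant with respect to $N'$.

## 3 Limits on the Savings

A run with few instantiations may be arbitrarily long, and its instances may have arbitrarily many literals and arbitrarily deep terms. We show that, as long as the theory does not contribute, it has few pivots, and that only unification on pivots matters.

Call a clause or closure in a run *pure* if its derivation, traced back through Resolve, Factorize, learning, and Instantiate, contains no theory lemma.

**Lemma 2 (Pure Refutations).** *The final closure $\bot$ of a refutation is pure in each of the following cases.*

1. *$\mathcal T$ is the free theory. Here all reasons and conflict closures are pure.*
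2. *$\mathcal T$ is the theory of equality, $=$ does not occur in $N$, and all theory lemmas are ground.*

*Proof.* In the free theory every theory lemma is a tautology, so none of its closures is a reason or a conflict closure.

In the second case, call a ground literal *evident* if it is $t=t$, or $s\ne t$ for distinct terms $s,t$. A ground lemma that is not a tautology contains an evident literal, since otherwise it is false in a suitable term algebra. Equality literals stem from lemmas, so they are ground and occur only in impure clauses.

We show by induction that every impure reason or conflict clause contains an evident literal. Only Resolve could remove one. If the pivot is not an equation, all evident literals survive. If it is, both premises are impure. One of the two resolved literals is not evident, so the evident literal of that premise survives. Hence $\bot$ is pure. ∎

Fix a run, and let $I_1,\dots,I_k$ be the closures added by Instantiate, in order. The *$j$-prefix* is the part of the run before the $(j+1)$-st instantiation, or the whole run if $j=k$. Let $\Pi_j$ be the set of pivots of the Resolve steps in the $j$-prefix whose premises are both pure. The *$j$-type* of a ground atom lists, for each $i\le j$, the set of signs with which it occurs in the ground clause of $I_i$.

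**Lemma 3 (Few Pivots).** *Atoms of the same $j$-type occur with the same signs in the ground clause of every pure closure of the $j$-prefix. Moreover, $|\Pi_j|\le4^j$.*

*Proof.* Let $A\ne B$ have the same $j$-type. We show by induction on the run that they occur with the same signs and are not pivots of pure steps. The claim holds for $I_1,\dots,I_j$, and Factorize does not change the ground clause.

Suppose that a pure Resolve step has pivot $A$. Then $A$ occurs with opposite signs in the two premises, and so does $B$ by the induction hypothesis. Both occurrences of $B$ are false, which contradicts the consistency of the trail. By symmetry, $B$ is not the pivot either. For any other pivot, the conclusion inherits exactly the occurrences of $A$ and $B$ in the premises.

Thus every pivot is the only atom of its type, and there are at most $4^j$ types. ∎

**Lemma 4 (Unfolding).** *Let $D\cdot\tau$ be a pure closure of the $j$-prefix. There are finitely many clauses, called leaves, and an extension $\tau'$ of $\tau$ that grounds them, such that:*

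1. *Each leaf is a substitution instance of the clause of a pure $I_i$ with $i\le j$.*
2. *The leaves propositionally entail $D$.*
3. *Each literal of $D$ occurs in a leaf.*
4. *A literal $L$ of a leaf belongs to $D$ unless the atom of $L\tau'$ is in $\Pi_j$.*

*Proof.* The proof is by induction on the run. For $I_i$, its clause is the only leaf. For Resolve, rename the two unfoldings apart, unite them, and apply the mgu $\mu$ to all leaves. The united grounding $\tau'$ unifies the resolved literals, so $\mu\tau'=\tau'$ and no ground value changes. After $\mu$ is applied, the conclusion follows propositionally from the premises. The only literals removed are those on the pivot. For Factorize, apply the mgu to all leaves in the same way. ∎

Factorize can create deep terms on atoms that are never pivots. We therefore bound the depth of a generalization of each derived clause.

**Definition 5 (Certificate).** A *certificate of depth $d$* for a clause $D$ consists of a clause $D^*$ that has $D$ as a substitution instance, and a finite set $S$ of substitution instances of input clauses with $S\models_pD^*$. All atoms of $S$ and $D^*$ must have depth at most $d$ and consist of variables and symbols of $N$.

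**Lemma 6 (Depth).** *Let $n=\|N\|\ge2$. Suppose that the clauses of the pure closures among $I_1,\dots,I_j$ have certificates of depth $d$. Then every pure conflict clause $D$ of the $j$-prefix has a certificate of depth $d+4^jn^{d+1}$.*

*Proof.* Take the leaves and $\tau'$ from Lemma 4. For the $l$-th leaf, take a copy $(C_l^*,S_l)$ of a certificate for the clause it instantiates, with disjoint variables for different leaves. Then one substitution $\nu$ maps each $C_l^*$ to the $l$-th leaf.

Call an atom $A$ of some $C_l^*$ *critical* if $A\nu\tau'\in\Pi_j$. Let $\mu$ be the simultaneous mgu of all pairs of critical atoms that are equal under $\nu$. Let $\eta$ be the simultaneous mgu of all pairs of critical atoms that are equal under $\nu\tau'$. Then $\mu\nu=\nu$ and $\mu\eta=\eta$.

We first bound the depth of $\eta$. Every non-variable subterm $w$ of a term $x\eta$ equals $u\eta$ for some non-variable subterm $u$ of a critical atom. Otherwise, replacing $w$ by a new variable throughout $\eta$ would give a unifier that is not an instance of $\eta$. So $w$ occurs at depth at most $d$ in the $\eta$-image of a critical atom. By Lemma 3 there are at most $4^j$ such images, and each has at most $n^{d+1}$ positions of depth at most $d$. The subterms along a branch are distinct, so $x\eta$ has depth at most $4^jn^{d+1}$. The same bound holds for $x\mu$.

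Let $D^*$ consist of all $L\mu$ such that $L$ occurs in some $C_l^*$ and $L\nu\in D$. By property 3, $D^*\nu=D$. We claim that the clauses $C_l^*\mu$ propositionally entail $D^*$. Suppose that a valuation $v$ satisfies them and falsifies $D^*$. For the atoms $A$ of the $C_l^*$, put
$$v'(A\nu)=v(A\mu).$$
To see that this is well defined, let $L$ and $L'$ be literals of the $C_l^*$ whose atoms satisfy $A\nu=A'\nu$. If the atoms are critical, then $A\mu=A'\mu$. Otherwise $L\nu,L'\nu\in D$ by property 4. They have the same sign because $D$ is not a tautology. Both $L\mu$ and $L'\mu$ lie in $D^*$ and are false under $v$, so $v(A\mu)=v(A'\mu)$.

Now $v'$ satisfies all leaves and falsifies $D$, contradicting property 2. Hence $D^*$ and $\bigcup_lS_l\mu$ form the required certificate. ∎

**Theorem 7 (At Most a Tower).** *In either case of Lemma 2, if $N$ has a refutation with $k$ instantiations, under any strategy, then $H(N)\le\exp_{k+5}(\|N\|)$. In particular,*
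$$k\ \ge\ \log^*H(N)-\log^*\|N\|-5.$$

*Proof.* Let $n=\|N\|$, which is at least 2. Put $d_0=n+2$ and $d_j=2^{2d_{j-1}^2}$. Each input clause is its own certificate of depth $d_0$. For $d=d_{j-1}$ we have $d\ge\max(4,j,n)$, and therefore
$$d+4^jn^{d+1}\le2^{d^2+3d+1}\le d_j.$$
The clause of a pure $I_j$ is an input clause or was learned in the $(j-1)$-prefix. By induction and Lemma 6, every pure conflict clause of the $j$-prefix has a certificate of depth $d_j$.

By Lemma 2, $\bot$ has a certificate of depth $d=d_k$. Replacing its variables by one constant gives an unsatisfiable set of ground instances. Each term in it is a word of length at most $n^{d+1}$ over at most $n+1$ symbols. There are at most $n$ input clauses, each with at most $n$ variables, so
$$H(N)\le n\,(n+2)^{n^{d+2}}\le2^{d^{d+4}}\le2^{d_{k+1}}.$$
The numbers $u_j=5d_j^2$ satisfy $u_j\le2^{u_{j-1}}$ and $u_0\le\exp_3(n)$. Thus $H(N)\le\exp_{k+2}(u_0)\le\exp_{k+5}(n)$. ∎

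Without InstanceDel, non-redundancy also limits the number of conflicts, and the bound becomes elementary.

**Theorem 8 (Runs Without Deletion).** *In the free theory, if $N$ has a reasonable refutation with $k$ instantiations and without InstanceDel, then $H(N)\le\|N\|^{\exp_3(2k+2)}$.*

*Proof.* Let $n=\|N\|$ and $m=4^k$. The learned ground clauses are pairwise distinct, because each stays in $G$. By Lemma 3, each is determined by saying for every $k$-type whether it occurs positively, negatively, or not at all. So there are at most $3^m+1$ conflicts.

Give input clauses *weight* 1. Resolve adds the weights of its premises, while Factorize and Instantiate keep the weight. A clause of weight $w$ has at most $nw$ literals and follows propositionally from at most $w$ instances of input clauses. Hence $H(N)$ is at most the weight of $\bot$.

Consider a conflict at whose start all pure clauses have weight at most $w$, and let $z=nw\ge2$. List the atoms of $\Pi_k$ on the trail as $A_1,\dots,A_q$ in trail order, so $q\le m$. Charge $z^i$ for each literal of the conflict clause whose ground atom is $A_i$, and nothing for the other literals. The initial charge is at most $z^{m+1}$, and Factorize does not raise it. Resolve on $A_i$ removes a literal of charge $z^i$ and adds at most $z-1$ literals of charge at most $z^{i-1}$, so it lowers the charge.

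Thus the conflict has at most $z^{m+1}$ Resolve steps, and the resulting weight $w'$ satisfies $nw'\le z(1+z^{m+1})\le z^{m+3}$. Starting from $z=n$, we obtain
$$H(N)\le n^{(m+3)^{3^m+1}}\le n^{\exp_3(2k+2)}.\qquad∎$$

## 4 Saving a Tower of Instances

We work in the free theory. The plan is to replay a given refutation on the non-ground level while postponing its unifications as equations. These equations are packed into a few large ones, which a single instantiation then solves. The main task is to do the packing with few instances.

We write Horn clauses as $A_0\leftarrow A_1,\dots,A_r$, where negative clauses have no head. Equations are represented by *pairs* of terms. For pairs $p=(s,t)$ and $q=(s',t')$, a new binary function symbol $g$, and a binary predicate $E$, we write
$$E(p)=E(s,t),\qquad g(p,q)=\big(g(s,s'),\,g(t,t')\big).$$
In this section $x,y,x_i,y_i$ denote pairs of variables, with all components distinct, and $z,z_i$ denote ordinary variables.

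**Definition 9 (Flattening).** Let $N$ be a Horn set, and regard its predicates as function symbols. For each $C=(A_0\leftarrow A_1,\dots,A_r)$ in $N$, take a new function symbol $f_C$ and new variables $z_i$, and put
$$e_C=\big(f_C(z_0,\dots,z_r),\,f_C(A_0,\dots,A_r)\big),\qquad C^\flat=\big(Q'(z_0)\leftarrow Q(z_1),\dots,Q(z_r),E(e_C)\big).$$
If $C$ is negative, omit $z_0$, $A_0$, and the head, and add the atom $c_0$ to the body. The set $N^\flat$ consists of all $C^\flat$ and the following 40 clauses.

| Name | Clauses |
|---|---|
| Link | $Q(z)\leftarrow Q'(z)$ |
| Refl | $E(z,z)$ |
| Pairing | $E(g(x,y))\leftarrow E(x),E(y)$; $\quad E(x)\leftarrow E(g(x,y))$; $\quad E(y)\leftarrow E(g(x,y)),J$; $\quad J$ |
| Start$_F$ | $F(x)\leftarrow E(x),c_0$ |
| Back$_F$ | $E(x)\leftarrow F(x)$ |
| Clock | $c_0\leftarrow c_1$; $\quad c_1\leftarrow c_2$; $\quad c_2\leftarrow c_1$; $\quad c_0$; $\quad c_1$; $\quad c_2$ |

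Here $J,c_0,c_1,c_2$ are nullary predicates, and $F$ ranges over fourteen binary predicates $F^0_1,\dots,F^0_7,F^1_1,\dots,F^1_7$.

Clearly $\|N^\flat\|=O(\|N\|)$. The atom $J$ keeps the ground clauses of the two projections distinct. The predicates $F$ and the clock serve to satisfy the strategy.

**Lemma 10.** *If $N^\flat$ is unsatisfiable, then so is $N$, and $H(N)\le H(N^\flat)$.*

*Proof.* Let $S$ be an unsatisfiable set of ground instances of $N^\flat$. Suppose that a valuation $v$ satisfies $C\gamma$ for all $C^\flat\gamma\in S$. Interpret $E$ and every $F$ as syntactic identity, and make the nullary atoms true. Let $Q(t)$ and $Q'(t)$ hold exactly if $t$ is an atom that is true under $v$. This satisfies $S$, a contradiction. ∎

Fix a constant $a$. The *shadow* $t{\downarrow}$ of an expression $t$ results from replacing every variable by $a$.

**Definition 11 (Cover).** A closure $C\cdot\sigma$ *covers* $C\theta$ if $(z\theta){\downarrow}=z\sigma$ for every variable $z$ of $C$. For a set $\mathcal K$ of closures, $\operatorname{cov}(\mathcal K)$ is the set of clauses covered by its members.

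The next lemma shows that one instantiation pays for all clauses that it covers.

**Lemma 12 (Learning from Covers).** *Let $F$ be one of the fourteen predicates. Consider a state of a run on $N^\flat$ with empty trail, no conflict, and $N^\flat\subseteq N'$. Assume the following.*

1. *Every clause of $N'$ contains $\neg c_0$ or a positive literal whose predicate is not $F$.*
2. *$G$ contains the clock clauses and a set $\mathcal K$ of closures of definite clauses. Neither $F$ nor a clock atom occurs in $\mathcal K$, and no ground clause of $\mathcal K$ is a tautology.*
3. *$W_0\lor\neg c_0$ is Start$_F$ or a negative clause $C^\flat$, and a closure of it in $G$ covers $W_0\theta\lor\neg c_0$.*
4. *$\Delta$ is a set of $E$-atoms that, together with $\ell$ clauses of $\operatorname{cov}(\mathcal K)$, propositionally entails all body atoms of $W_0\theta$.*

*Then there is a first-order aware continuation, with no instantiation and at most $\ell+1$ conflicts, that derives $\bot$ or learns a Horn clause $D$ with the following property. For some $\rho$, the clause $D\rho$ has the same head as $W_0\theta$ (none if $W_0$ has none), and its body lies in $\Delta$. Afterwards the trail is empty, and $N'$ and $G$ have changed only by the addition of $D$ and its closure.*

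*Proof.* The covered clauses are definite. So, after dropping unused ones, we can list them as $R_1\theta_1,\dots,R_\ell\theta_\ell$ with heads $B_1,\dots,B_\ell$ in forward chaining order. Put $\Delta_i=\Delta\cup\{B_1,\dots,B_i\}$. The body of $R_i\theta_i$ lies in $\Delta_{i-1}$, and that of $W_0\theta$ lies in $\Delta_\ell$. Let $R_i\cdot\sigma_i\in\mathcal K$ cover $R_i\theta_i$.

For $i=\ell,\dots,0$, we maintain a *working closure* $(W\lor\neg c)\cdot\tau\in G$ and a substitution $\rho$ such that:

- $c$ is a clock atom, and the body of $W$ contains neither $F$ nor a clock atom;
- $(z\rho){\downarrow}=z\tau$ for every variable $z$ of $W$;
- $W\rho$ has the same head as $W_0\theta$, and its body lies in $\Delta_i$.

Assumption 3 provides the first working closure. Let $i\ge1$. If $B_i$ is not in the body of $W\rho$, there is nothing to do. Otherwise let $A=B_i{\downarrow}$, and let $c\leftarrow c'$ be the binary clock clause with head $c$. Note that $c'\notin\{c_0,c\}$.

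Decide the negated head of $W\tau$, if there is one. Then decide $c'$ and all body atoms of $W\tau$ and $R_i\sigma_i$ other than $A$. Since $R_i\sigma_i$ is not a tautology, we can now propagate $A$ from it. Finally, propagate $c$ from $c\leftarrow c'$.

Before this last step, no instance of any clause of $N'$ is false. Indeed, neither $c_0$ nor $c$ is on the trail, and a negative trail literal can only have the predicate $F$. So assumption 1 takes care of all clauses except the working clause, which contains $\neg c$. The trail therefore respects first-order awareness.

Apply Conflict to the working closure and resolve on $c$. This replaces $\neg c$ by $\neg c'$, as the third condition of Definition 1 demands. Factorize the literals that $\rho$ maps to $\neg B_i$. They all have the ground value $\neg A$. Resolve the remaining one with the reason $R_i\cdot\sigma_i$.

After renaming apart, $\rho\cup\theta_i$ solves each of these unification problems and so absorbs each mgu. Its shadow is $\tau\cup\sigma_i$. Hence the result satisfies the invariant for $i-1$ with this substitution. Learn it and return to the empty trail. Unless the previous working closure was the first one, delete it and its clause. ClauseDel applies because learned clauses follow from $N^\flat$.

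When $i=0$, decide the complements of the literals of $W\tau$ and propagate $c$ from its unit clause. As before, no instance is false earlier. Conflict and Resolve yield $D=W$. If $D\ne\bot$, learn it and delete the last working closure and clause as above. ∎

We turn to packing. Let $b$ be a pair. A *$b$-tree of height $0$* is a pair with the same shadow as $b$, and it is its own *leaf*. A *$b$-tree of height $i+1$* is $g(p,q)$ for $b$-trees $p,q$ of height $i$, and its leaves are those of $p$ and $q$. Put $b_0=b$ and $b_{i+1}=g(b_i,b_i)$. All $b$-trees of height $i$ have the shadow $b_i{\downarrow}$.

We want to derive that $E$ holds for a tree of height $M$ exactly if it holds for the leaves. The pairing clauses achieve this with three instances for each height. To use only a constant number, we place each subtree in a tuple that has one position for every height. The shadow of the tuple is then independent of the height of the subtree.

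For $M\ge1$, let $\langle p_1,\dots,p_M\rangle$ be the complete binary $g$-tree of height $\lceil\log M\rceil$ whose entries are $p_1,\dots,p_M$, followed by as many copies of $p_M$ as are needed to fill it.

**Definition 13 (Kit).** For $M\ge1$, let
$$X=\langle x_0,\dots,x_{M-1}\rangle,\qquad Y=\langle y_0,\dots,y_{M-1}\rangle,\qquad X'=\langle x_1,\dots,x_M\rangle,$$
$$Z=\langle g(x_0,y_0),\dots,g(x_{M-1},y_{M-1})\rangle,$$
and consider the clauses
$$\begin{array}{lll}
V_1:\ E(Z)\leftarrow E(X),E(Y) & V_2:\ E(X)\leftarrow E(Z) & V_3:\ E(Y)\leftarrow E(Z)\\
V_4:\ E(X)\leftarrow E(x_0),E(X') & V_5:\ E(X')\leftarrow E(X),E(x_M)\\
V_6:\ E(x_0)\leftarrow E(X) & V_7:\ E(x_M)\leftarrow E(X').
\end{array}$$
A *kit of width $M$ and parity $\pi\in\{0,1\}$* consists of definite clauses $D_1,\dots,D_7$ and substitutions $\rho_i$ such that $D_i\rho_i$ is a subset of $V_i$ with the head predicate replaced by $F_i^\pi$.

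Given a kit and a pair $b$, let $\sigma_b$ map $x_l$ and $y_l$ to $b_l{\downarrow}$ for all $l$. The set $\mathcal K(b)$ has fourteen closures. For each $i$, it contains $D_i\cdot\rho_i\sigma_b$ and the closure of Back$_{F_i^\pi}$ whose ground body is the head of $D_i\rho_i\sigma_b$. Further, put
$$U=\langle b_0,\dots,b_{M-1}\rangle,\qquad U'=\langle b_1,\dots,b_M\rangle,\qquad\Delta(b)=\{E(b_0),E(b_M),E(U),E(U')\}.$$

**Lemma 14 (Packing).** *For a kit of width $M$ and a $b$-tree $t$ of height $M$ with leaves $t_1,\dots,t_{2^M}$,*
$$\operatorname{cov}(\mathcal K(b))\cup\Delta(b)\ \models_p\ E(t)\leftrightarrow\bigwedge_lE(t_l).$$
*Only $O(2^M)$ covered clauses are needed.*

*Proof.* Suppose that $\theta$ maps every $x_l$ and $y_l$ to a $b$-tree of height $l$. Then $D_i\rho_i\theta$ and the matching instance of Back are covered, and together they entail $V_i\theta$.

Let $U_i[p]$ and $U'_i[p]$ be the tuples $U$ and $U'$ formed with $p$ in place of the entry $b_i$. Below, $p$ and $q$ are $b$-trees of height $i$. We map $x_i$ to $p$, $y_i$ to $q$, and all other $x_l,y_l$ to $b_l$. This yields the following equivalences.

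1. For $i=0$: $E(p)\leftrightarrow E(U_0[p])$, by $V_4$ with $E(U')$, and by $V_6$.
2. For $0\le i<M$: $E(U_i[p])\land E(U_i[q])\leftrightarrow E(U'_{i+1}[g(p,q)])$, by $V_1,V_2,V_3$.
3. For $0<i<M$: $E(U'_i[p])\leftrightarrow E(U_i[p])$, by $V_4$ with $E(b_0)$, and by $V_5$ with $E(b_M)$.
4. For $i=M$: $E(U'_M[p])\leftrightarrow E(p)$, by $V_7$, and by $V_5$ with $E(U)$.

By induction on $i<M$, items 1–3 show that $E(U_i[p])$ is equivalent to the conjunction of $E$ over the leaves of $p$. Items 2 and 4 then give the claim for $t$. Each node of $t$ needs a constant number of covered clauses. ∎

A kit of width $M$ handles trees of height $M$, but its own clauses mention only trees of height at most $\lceil\log M\rceil+1$. So each kit can be learned from one of logarithmic width.

**Theorem 15 (Few Instantiations Suffice).** *Let $N$ be a Horn set that is unsatisfiable in the free theory. Then $N^\flat$ has a first-order aware refutation with at most*
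$$20\,|N|+35\log^*H(N)+8$$
*instantiations and $O(|N|\cdot H(N))$ conflicts. One instantiated ground clause has at most $5|N|$ literals, and all others have at most three.*

*Proof.* Let $h=H(N)\ge2$ and $r=\log^*h$. Put $M_r=\lceil\log h\rceil$ and $M_{s-1}=\lceil\log M_s\rceil$, so that $M_1=1$ and $M_0=0$. The run has stages $s=1,\dots,r+1$. Each stage begins on the empty trail by emptying $G$, deleting the clauses learned in stage $s-2$, if any, and instantiating the six clock clauses.

*Stage $s\le r$.* This stage learns a kit of width $M_s$ and parity $\pi=s\bmod2$. Let $m=M_{s-1}$ and $b=(a,a)$. Instantiate the four pairing clauses with $x,y\mapsto b_m$. If $s>1$, also instantiate $\mathcal K(b)$ for the kit of stage $s-1$, and instantiate Refl for each atom of $\Delta(b)$. The latter is possible because these atoms have two identical ground arguments. Let $\mathcal K$ be the set of these closures. Their ground clauses are pairwise distinct and are not tautologies.

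For a $b$-tree $t$ of height $0$, $m$, or $m+1$, the set $\operatorname{cov}(\mathcal K)$ entails that $E(t)$ is equivalent to the conjunction of $E$ over the leaves of $t$. This is trivial for height $0$ and is Lemma 14 for height $m>0$. The pairing clauses extend it to height $m+1$.

Now consider $V_i$ for width $M_s$. Pairs of variables are $b$-trees of height $0$, so the argument of each atom of $V_i$ is a $b$-tree of one of these three heights. Every leaf of the head is a leaf of a body atom. Hence $\operatorname{cov}(\mathcal K)$ and the body of $V_i$ entail its head $E(t)$. For $F=F_i^\pi$, instantiate Start$_F$ with $x\mapsto t{\downarrow}$, and apply Lemma 12 with the body of $V_i$ as $\Delta$. Its first assumption holds because the kit of stage $s-2$ has been deleted. We obtain $D_i$. If $\bot$ is derived instead, here or below, we are done.

The stage has at most $6+4+14+4+7=35$ instantiations and $O(2^m)$ conflicts.

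*Stage $r+1$.* Let $S$ be an unsatisfiable set of $h$ ground instances of $N$. It contains a negative clause whose body atoms follow from its definite clauses. Take a new variable $z_A$ for every atom $A$ of $S$.

Write each $I\in S$ as $C\gamma_I$ with $C\in N$, and let the $A_i$ be the atoms of $C$ as in Definition 9. Let $\theta_I$ map each $z_i$ to $z_{A_i\gamma_I}$, and map the variables of $C$ to copies used for $I$ only. Put $e_I=e_C\theta_I$. Let $\gamma$ map each $z_A$ to $A$ and each copy to its value under $\gamma_I$. Then the two components of every $e_I\gamma$ are identical.

Instantiate Link with $z\mapsto a$. For each $C$ used in $S$, proceed as follows.

- Instantiate $C^\flat$ with all variables mapped to $a$. This closure covers $C^\flat\theta_I$ for all instances $I$ of $C$.
- The pairs $e_I$ of these instances all have the shadow $e_C{\downarrow}$. Let $b^C$ be one of them. Since $2^{M_r}\ge h$, there is a $b^C$-tree $t^C$ of height $M_r$ whose leaves are exactly these pairs, with repetitions.
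- Instantiate $\mathcal K(b^C)$ for the kit of stage $r$.

The symbols $f_C$ keep the ground clauses for different $C$ distinct, and none is a tautology. Let $\mathcal K$ consist of the definite closures just added, and put
$$\Delta=\bigcup_C\big(\Delta(b^C)\cup\{E(t^C)\}\big).$$
By Lemma 14, $\operatorname{cov}(\mathcal K)\cup\Delta$ entails every $E(e_I)$. Using Link and the clauses $C^\flat\theta_I$, it therefore entails $Q(z_A)$ for every atom $A$ that follows from the definite clauses of $S$.

Apply Lemma 12 to the flattened negative clause, with any $F$ of parity $(r+1)\bmod2$. It gives a negative clause $D$ and a substitution $\rho$ such that the atoms of $D\rho$ lie in $\Delta$. This takes at most $7+15|N|$ instantiations and $O(|N|h)$ conflicts.

*The last conflict.* The ground clause $D\rho\gamma$ consists of at most $5|N|$ literals of the form $\neg E(u,u)$. Among the ground instances of $D$ that consist of such literals, choose one with the fewest. Empty $G$, instantiate this clause, and instantiate Refl for each of its atoms. Propagate these atoms one by one.

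By minimality, no instance of $D$ is false before the last propagation. Every other clause of $N'$ contains $\neg c_0$ or a positive literal, so it has no false instance. Conflict, followed by Resolve with the unit reasons, derives $\bot$. The total number of instantiations is at most $35r+(7+15|N|)+(1+5|N|)$. ∎

**Corollary 16 (The Tower Is Attained).** *In the free theory, there are Horn sets $N_n$ with 43 clauses and size $O(n)$ such that, for all large $n$:*

1. *$H(N_n)\ge\exp_n(1)$.*
2. *$N_n$ has a first-order aware refutation with at most $35n+O(1)$ instantiations.*
3. *Every refutation of $N_n$ has at least $n-\log^*n-O(1)$ instantiations.*
4. *Every reasonable refutation of $N_n$ without InstanceDel has at least $\exp_{n-5}(1)$ instantiations.*

*Proof.* Following Orevkov [13], let $O_n$ consist of
$$R(u,0,s(u)),\qquad R(u,s(v),w')\leftarrow R(u,v,w),R(w,v,w'),$$
$$\leftarrow R(0,0,v_0),R(0,v_0,v_1),\dots,R(0,v_{n-1},v_n).$$
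The definite clauses derive exactly the atoms $R(t,s^i(0),s^{2^i}(t))$. Each has a unique derivation, which uses $2^i$ distinct instances of the first clause and $2^i-1$ of the second. So the negative clause forces $v_i$ to be the numeral of $\exp_i(1)$, and
$$\exp_n(1)\le H(O_n)\le1+4\exp_n(1).$$
Put $N_n=O_n^\flat$. The four claims follow from Lemma 10 and Theorems 15, 7, and 8, respectively. ∎

**Remark 17.** Theorem 15 needs some transformation of the input. If all function symbols have arity at most one, the number $n^{d+1}$ of positions in Lemma 6 can be replaced by $n(d+1)$. The bound of Theorem 7 then becomes elementary in $k$ and $\|N\|$. Hence the sets $O_n$ themselves need non-elementarily many instantiations in the free theory.

## 5 Non-Ground Theory Explanations

By Theorem 7, ground equality lemmas cannot break the tower bound on equality-free input. Non-ground ones can. They flatten clauses during conflict analysis, and the theory then discharges the postponed equations without any packing.

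**Theorem 18 (One Extra Instance).** *Let $=$ be the identity in all algebras of $\mathcal T$, and let the signature have infinitely many constants. If $N$ has a finite $\mathcal T$-unsatisfiable set of ground instances, then $N$ has a reasonable refutation with at most $|N|+1$ instantiations and no deletions.*

*Proof.* Let $S$ be a minimal such set. No member of $S$ is a tautology or contains another member. Write each member as $C\gamma$ with $C\in N$, and assume that the clauses of $N$ share no variables. For every variable $x$ of $N$, take a new variable $x'$. Let $\sigma$ map all $x$ and $x'$ to distinct constants that occur in neither $N$ nor $S$. Instantiate $C\cdot\sigma$ once for each $C$ used in $S$.

We distinguish three disjoint kinds of ground atoms:

- the atoms of $S$;
- the *generic* atoms, which are those of $L\sigma$ for non-ground literals $L$ of $N$;
- the *guard* atoms $x\sigma=x'\sigma$ and $x'\sigma=x\gamma$, for $C\gamma\in S$ and $x$ in $C$.

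Add those that are missing to $\Theta$ by $\mathcal T$-Atom. Call a closure $(P\lor Z)\cdot\tau$ *guarded with core $P$* if $P$ is a ground clause over the atoms of $S$, the clause $Z\tau$ consists of negated guard atoms, and some substitution unifies the two sides of every disequation in $Z$.

*First, we obtain a guarded closure with core $C\gamma$ for each $C\gamma\in S$.* If $C$ is ground, we have one already. Otherwise, let $Z$ consist of $x\ne x'$ and $x'\ne x\gamma$ for all variables $x$ of $C$. Decide the complements of the literals of $Z\sigma\lor C\gamma$. For each non-ground $L\in C$, the clause
$$Z\lor L\gamma\lor\operatorname{comp}(L)$$
is $\mathcal T$-valid. Append $\operatorname{comp}(L\sigma)$ by $\mathcal T$-Propagate, and explain it by this clause and $\sigma$. The propagated atoms are distinct because $C$ is not a tautology.

The last propagation makes $C\sigma$ false. No other ground clause of $G$ is false: the cores obtained so far are not contained in $C\gamma$, and the remaining closures contain an undefined generic atom.

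Apply Conflict to $C\cdot\sigma$ and resolve each non-ground literal of $C$ with its explanation. The substitution that maps each $x$, $x'$, and their renamed copies to $x\gamma$ unifies the resolved literals, so it absorbs each mgu. It also unifies the sides of all added guard disequations. Hence the result is guarded with core $C\gamma$. Learn it and return to the empty trail.

*Second, we obtain a guarded closure with empty core.* As long as $G$ has none, decide all guard atoms. Then go through the atoms of $S$ and decide each with a sign that falsifies no core. Generic atoms stay undefined, so no ground clause of $G$ becomes false. There are two outcomes.

- Both signs of some atom would falsify a core. Propagate the atom from one of the two closures, apply Conflict to the other, and resolve once. The resolved literals are ground and the premises are renamed apart, so the result is guarded.
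- All atoms of $S$ are decided. These decisions satisfy $S$ and are therefore $\mathcal T$-inconsistent. Apply $\mathcal T$-Conflict to the clause of their complements, which is guarded with $Z=\emptyset$.

In both cases the new core is false under the decisions, so it differs from all earlier cores. If the conflict clause is $\bot$, we are done. Otherwise, learn it and repeat. There are finitely many possible cores, so the empty one is reached.

*Third, we solve the equations.* We now have a clause $Z$ and a grounding $\delta$ such that $Z\delta$ consists of literals $t\ne t$. Instantiate $Z\cdot\delta$, unless its ground clause is already present. Append the atoms $t=t$ by $\mathcal T$-Propagate, explained by unit clauses, until some ground clause of $G$ is false. Conflict and Resolve then derive $\bot$. ∎

The bound is attained in the theory of equality by $\{P(a),\ \neg P(x)\lor P(f(x)),\ \neg P(f(f(a)))\}$. Any two of these clauses are satisfiable, so each must be instantiated. The instantiated ground clauses of a refutation are $\mathcal T$-unsatisfiable, since by induction they $\mathcal T$-entail every ground conflict clause. One instance of each of the three clauses is always satisfiable, so a fourth is needed.

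**Corollary 19 (Ground and Non-Ground Explanations).** *Let $\mathcal T$ be the theory of equality, with infinitely many constants available. For every computable function $f$ there is an equality-free clause set $N$ that has a reasonable refutation with at most $|N|+1$ instantiations, while every refutation whose theory lemmas are all ground has more than $f(\|N\|)$ instantiations.*

*Proof.* By Herbrand's theorem and Theorem 18, the first property holds for every unsatisfiable equality-free $N$. Suppose that the second fails for all of them. Then Theorem 7 gives the computable bound $H(N)\le\exp_{f(\|N\|)+5}(\|N\|)$. Whether $N$ has an unsatisfiable set of at most $h$ instances is decidable: choose $h$ renamed copies of clauses and a partition of their atoms, unify each class, and test propositional satisfiability. So first-order unsatisfiability would be decidable, a contradiction. ∎

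Several techniques in this paper have earlier sources. That Herbrand complexity has no computable bound is well known, and Buss and Pudlák [4] recently strengthened this fact. Krajíček and Pudlák [10] use unification to bound term depth by the number of proof lines. Lemma 6 follows their approach, but the number of lines is unbounded here, and Lemma 3 takes its place. Postponing unification by equations goes back to Brand [1], and mapping all variables to one constant is the abstraction used in Inst-Gen [6]. Comparing a tuple with its shifted copy, as in Definition 13, is the idea behind Yukami's trick [17] and Plaisted's shifted pairing [14]. The closest work on counting instances in the presence of lemmas is cut-introduction [9], which has also been extended to equality [8]. There, an instance is one fixed formula, whereas a closure stands for everything it covers.

## 6 Conclusion

We determined how many instantiations ICLF can save. In the free theory, the largest saving is a tower whose height is linear in the number of instantiations, and first-order aware runs attain it. Reasonable runs that keep all their instances save only an elementary amount. With equality and non-ground explanations, one instance per input clause and one more are enough.

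These results show that certain runs exist. They do not say how to find them, and the runs are not short. The weights in the proof of Theorem 8 show that every refutation in the free theory has at least $\log H(N)$ Resolve steps. In both constructions, the last instances also contain the terms of an entire Herbrand refutation. The work is thus moved from instantiation to conflict analysis and unification. Instance counts should therefore be used with care when solvers with non-ground learning are compared to classical ones.

Several questions remain open. The constants $1$ and $35$ in Corollary 16 do not match, and we do not know how many of the four exponentials in Theorem 8 are necessary. The runs of Theorem 18 are reasonable, but they may decide $\mathcal T$-inconsistent literals and need not be first-order aware. It would be interesting to know whether $|N|+1$ instantiations still suffice when trails must be $\mathcal T$-consistent after each decision, or when the run must be first-order aware.
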